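# Passive Safety among Many Moving Obstacles Is Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much more freedom could a verified obstacle avoidance controller give to a ground robot? Mitsch, Ghorbal, Vogelbacher and Platzer guarantee *passive safety* (no collision while the robot moves) among arbitrarily many obstacles with a braking-distance condition. That condition is easy to evaluate, but it rejects states from which the robot could steer to safety. We show that in the worst case such caution is unavoidable.

We consider one planar robot with bounded acceleration and turn rate among $n$ adversarial obstacles with individual speed bounds. The task is to tell states that stay safe from states that stay unsafe when the speeds, control limits, reaction time and collision radius change by factors up to $K$, with $K$ given in unary. We prove that this task is *(i)* EXPTIME-hard for disc obstacles, if the braking distance may be exponentially long, and *(ii)* PSPACE-hard for point obstacles, for every fixed positive speed, braking power and turn rate and every fixed acceleration bound, with the reaction time part of the input. Consequently, for some $c>0$, no polynomial-time monitor for general states is both sound and within a factor $n^c$ of the most permissive one. No fixed formula of real arithmetic with quantifiers over obstacles achieves this either, even in setting *(ii)*. These two consequences need no complexity assumption.

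## 1 Introduction

A verified safety condition lets an untrusted planner drive a robot as long as the condition holds. The more states it accepts, the more useful it is. Mitsch et al. [14, Theorem 11] verify passive safety for a robot at position $p$ with speed $s$ and braking power $b$, among obstacles at positions $o_i$ with speed bounds $V_i$. Their invariant is

$$s\ne0\ \rightarrow\ \forall i\ \ \|p-o_i\|_\infty>\frac{s^2}{2b}+V_i\frac sb. \tag{1}$$

Condition (1) relies on braking alone and looks at one obstacle at a time. It rejects many safe states, since a robot can also steer and react to what the obstacles do. The same article recovers some of these states with a condition for sharp turns. One may hope that further refinement approaches the largest safe set.

Exactness would be too much to ask, because physical parameters are known only approximately. We therefore ask only that a condition accept the states that are safe *with a large reserve*. Such a state stays safe if the robot is $K$ times faster, brakes and steers $K$ times worse, reacts $K$ times later, and meets obstacles that are $K$ times faster and larger. We prove that this weak goal is out of reach.

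Our contributions are *(i)* EXPTIME-hardness for disc obstacles and very weak brakes (Theorem 1), *(ii)* PSPACE-hardness for point obstacles and any given speed, acceleration, braking and turning limits, with a short reaction time (Theorem 2), and *(iii)* the resulting lower bounds for runtime monitors and first-order invariants (Theorems 3 and 4). The hard instances use two different obstacle speed bounds, both far below the speed of the robot. They are worst-case constructions and say nothing about typical traffic.

## 2 Related Work

Passive safety is due to Maček et al. [13]. Bouraine et al. [4] enforce it with braking trajectories, and ModelPlex [15] turns verified conditions such as (1) into runtime monitors. CESAR [10] characterizes optimal control envelopes by hybrid games and searches for explicit formulas that approximate them. Sah et al. [18] build conservative certificates against maneuvering obstacles because they regard the exact safe set as intractable. We prove lower bounds that hold however a condition was found.

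Canny and Reif [5] prove NP-hardness of planar motion planning among obstacles with known motions. Kirkpatrick et al. [12] do so for paths of bounded curvature among static obstacles. Reif and Tate [16] prove that a pursuit game among polyhedra in three dimensions is hard for exponential time. These results concern exact answers. Once a safety margin is granted, both kinodynamic planning [7] and the game of [16] have algorithms that are polynomial in the input size and the inverse margin. Solovey [20] asks more generally how clearance affects the complexity of planning. Our lower bounds hold in the plane and survive polynomially large factors of slack.

Abel et al. [1] prove PSPACE-hardness and inapproximability results for escape games whose players are confined to prescribed domains. Our obstacles may move anywhere.

The closest discrete results concern guarding games on graphs. Fomin et al. [9] prove PSPACE-completeness when the robber's region is acyclic, and Šámal and Valla [19] prove E-completeness in general. The idea of storing a bit in the position of a guard, who is kept in place by the threat of an escape, appears in [19]. There the graph restricts the guards, and the players take turns. Here the threats must also keep the guards from wandering through the plane, and they must work when relative speeds are known only up to a polynomial factor.

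Exarchos et al. [8] analyze when an agile pedestrian can force a collision with a faster car. Lemma 4 is an elementary form of this effect, based on the classical guidance idea of tracking the predicted miss.

## 3 Preliminaries: Boolean Programs as Games

A *program* $\Pi$ has bits $z_1,\dots,z_m$ with $m\ge1$, all initially $0$, and finitely many lines of the following kinds.

| Line | Effect |
|---|---|
| `choose` $q_0,q_1$ | the robot picks the next line, $q_0$ or $q_1$ |
| `test` $i,q_0,q_1$ | continue at line $q_{z_i}$ |
| `havoc` $i,q$ | the environment picks a value for $z_i$; continue at $q$ |
| `win`, `lose` | the play ends, and the robot wins or loses |

We require that the first line is a `choose`, that every `havoc` continues at a `test`, and that `win` and `lose` occur once each.

**Lemma 1 (Hard programs).** *Let $L\in\mathrm{EXPTIME}$. From a word $w$ one can compute in polynomial time a program $\Pi$ and a binary number $T$ such that every play ends within $T$ steps. The robot has a winning strategy if $w\in L$, and the environment has one otherwise. If $L\in\mathrm{PSPACE}$, then $T$ can be polynomial in $|w|$ and the computation needs only logarithmic space.*

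*Proof.* Alternating polynomial space equals EXPTIME, and alternating polynomial time equals PSPACE [6]. Take such a machine for $L$ with binary branching. Add a counter so that all computation paths halt, within exponentially or polynomially many steps respectively.

Store the tape in the bits, and the machine state and head position in the line number. Existential steps become `choose` lines. A universal step becomes a `havoc` of a spare bit followed by a `test`. An assignment $z_i:=c$ becomes a `havoc` of $z_i$ followed by a `test` that sends the wrong value to `win`. Initial assignments write $w$ on the tape. Acceptance leads to `win` and rejection to `lose`. The game is finite, so one player has a winning strategy. ∎

## 4 Motion Model and Robust Safety

We use the motion model of [14], with straight lines admitted as arcs. The robot has position $p$, unit heading $d$ and speed $s\ge0$, and moves by

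$$\dot p=sd,\qquad \dot s=a,\qquad \dot d=\omega d^\perp .$$

The environment chooses the sampling instants. They start at time $0$, are at most $\varepsilon$ apart, and do not accumulate. At each instant the controller reads the robot's state and all obstacle positions. It picks $a\in[-b,A]$ and $\omega\in[-\Omega,\Omega]$, and keeps $a$ and the curvature $\omega/s$ until the next instant. A controller may be any function of the observed history.

Obstacle $i$ follows an arbitrary path $o_i$ of speed at most $V_i$. As in [14], obstacles do not obstruct each other. A *contact* occurs when $\|p-o_i\|\le\rho$. The radius $\rho=0$ gives point obstacles, and $\rho>0$ gives discs.

A *scene* lists rational values for the initial $p,d,s,o_1,\dots,o_n$ and for $A,b,\Omega,\varepsilon,\rho,V_1,\dots,V_n$. It is *safe* if some controller prevents all contacts at which $s>0$, whatever the environment does.

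A *$K$-variant* of a scene has the same positions and heading, but each of $s,A,b,\Omega,\varepsilon,\rho,V_1,\dots,V_n$ is multiplied by its own factor in $[1/K,K]$. A scene is *$K$-robustly safe* if all its $K$-variants are safe, and *$K$-robustly unsafe* if none is.

## 5 Programs as Obstacle Courses

Fix a program $\Pi$ whose plays end within $T$ steps, and an integer $K\ge2$. We build a track on which the robot has to execute $\Pi$. Its lane is the current line, and obstacles called *guards* store the bits. All other obstacles are *posts*, which keep the robot in the lanes.

The track has two versions. The *closed* track is a ring on which the same guards are met in every lap. The *open* track is a short arc with new guards for every step.

### 5.1 Track Model

**Control flow.** Put $N=800K^4$ and $B=NT+2$. We define a directed multigraph whose vertices include the lines of $\Pi$. An edge may carry a label $(i,c)$, meaning that it is blocked when $z_i=c$.

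1. A `choose` line has unlabeled edges to its two successors.
2. A line `test` $i,q_0,q_1$ has an edge labeled $(i,1-c)$ to $q_c$, for $c=0,1$.
3. A line `havoc` $i,q$ starts a path of $N$ unlabeled edges, through new vertices, to $q$. Bit $i$ is *released* at the first $N$ vertices of this path.
4. For all $i$ and $c$, a new vertex $v_{i,c}$ has an edge labeled $(i,1-c)$ to `win`.
5. Every vertex $u$ other than `win`, `lose` and the $v_{i,c}$ *holds* the bits that are not released at $u$. For each held bit $i$ and each $c$, there is an edge labeled $(i,c)$ from $u$ to $v_{i,c}$.

We call the path $u\to v_{i,c}\to$ `win` an *escape*. Either value of $z_i$ blocks it, but a guard that abandons both values does not. The long paths in item 3 give a slow guard time to change its value.

Let $M$ be the number of edges. With $Z$ from Table 1, put

$$D=4M(Z+60),\quad H=(m+1)D,\quad G=1000H,\quad \kappa=10GK^4,\quad h=\kappa^{-4},\quad \eta=\kappa^{-7}.$$

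Given the nominal initial speed $s$, the turn rate $\Omega$ and an angle $\theta$ as in Table 1, put

$$R=\frac{2K^2s}{\Omega},\qquad \lambda=\frac{R\theta^2}{G},\qquad V=\frac{Ms\theta}{16GK^2},\qquad \varepsilon=\frac{\theta}{\kappa^{8}\Omega}.$$

*Table 1: Parameters of the two tracks.*

| | Closed track | Open track |
|---|---|---|
| $Z$ | $N+5$ | $B+5$ |
| angle $\theta$ | $2\pi/3$ | at most $1/(6B)$ |
| post spacing $r$ | $\kappa^{-8}$ | $\kappa^{-17}B^{-2}$ |
| contact radius $\rho$ | $2Kr\lambda$ | $0$ |
| speed bound of guards | $V$ | $V$ |
| speed bound of posts | $0$ | $V\eta/(8MB)$ |

The rest of this section assumes

$$16K^3\max(A,b)\,BR\theta\le s^2, \tag{2}$$

which will prevent the robot from stopping before the program ends.

**Lanes.** We draw the track in coordinates $(x,y)$ and call $y$ the height. *Block* $t$ is the range $3t\le x\le3t+3$, and it consists of three unit *stages*. All blocks are translates of block $0$, which we now describe.

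Give `win` height $H$ and the first line height $0$. Give the other vertices distinct heights in $\{1,\dots,M\}$. Number the edges from $1$ to $M$. The *offset* $j_e$ of edge $e$ is its number, plus $21M$ if $e$ leaves a vertex $v_{i,c}$. Its *center* $\gamma_e$ is $iD+60Mc$ if it has label $(i,c)$, and $0$ if it is unlabeled.

The *lane* $Y_e$ takes at $x=0,1,2,3$ the integer values

$$\text{height of the tail of }e,\qquad \gamma_e+j_e,\qquad \gamma_e-j_e,\qquad \text{height of the head of }e.$$

In each stage it interpolates between these values with $S(x)=10x^3-15x^4+6x^5$. Distinct lanes differ at $x=1$ and at $x=2$. In the middle stage,

$$Y_e(x)=\gamma_e+j_e\bigl(1-2S(x-1)\bigr). \tag{3}$$

So all lanes labeled $(i,c)$ cross at one point, the *site* $(3/2,\ iD+60Mc)$. In the middle stage, each lane stays within $22M$ of its center.

Since $S'=30x^2(1-x)^2$, the lanes along a walk in the graph join to a $C^2$ function $Y$ with

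$$|Y|\le\tfrac32H,\qquad |Y'|\le4H,\qquad |Y''|\le12H,\qquad |Y'''|\le120H\ \text{ a.e.} \tag{4}$$

**Obstacles.** There is a *fence* at every $x\in h\mathbb Z\cap(0,3]$. It has a post at each height in $r\mathbb Z$ whose vertical distance from the nearest lane lies in $[\eta,1/2]$. The fence at $x=3$ also has posts at all heights in $r\mathbb Z$ within $1/2$ of the height of `lose`. Block $t$ has one guard $g_{t,i}$ for each bit, initially at the site of $(i,0)$.

**Embedding.** The point $(x,y)$ is placed at polar angle $\theta x$ and radius $\varrho=R\exp(\theta^2y/G)$. On the closed track all blocks coincide, so $g_{t,i}$ is the same obstacle for all $t$. The open track has blocks $0,\dots,B-1$.

The robot starts at $x=y=0$ with $dy/dx=0$, that is, with $p=(R,0)$ and $d=(0,1)$. We round each obstacle's initial position to a rational point within distance $r\lambda/2$ of its nominal position.

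### 5.2 Motion in Track Coordinates

Primes denote derivatives in $x$. Let $k$ be the signed curvature of the robot's path. Let $\psi$ be the angle by which its heading points outward from the counterclockwise circle through $p$. With polar angle $\varphi$, we have $d\ln\varrho/d\varphi=\tan\psi$ and $d\psi/d\varphi=1-k\varrho\sec\psi$. Hence

$$\tan\psi=\theta y'/G,\qquad y''=G\bigl(\sec^2\psi-k\varrho\sec^3\psi\bigr). \tag{5}$$

We work in the region $\mathcal O=\{|y|\le2H,\ |y'|\le10H\}$, where $|\ln(\varrho/R)|\le0.009$ and $|\tan\psi|\le0.021$. There, up to one percent, the robot travels $R\theta$ per unit of $x$, and a unit of height has length $\lambda$.

Define $\|(x,y)\|_*=4H|x|+|y|$. A path of Euclidean length $\ell$ inside $|y|\le2H$ has displacement at most $2\ell/\lambda$ in this norm. By (4), the vertical distance of a point from a lane is $1$-Lipschitz in this norm. On the closed track, these statements refer to lifts in which $x$ varies continuously.

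### 5.3 Identification of Safe Controls

**Lemma 2 (Lane tracking).** *Let $Y$ be a $C^2$ function with (4) and $Y(0)=Y'(0)=0$. In every $K$-variant, the robot can drive at constant speed so that $|y-Y|\le\eta/4$ and $|y'-Y'|\le\eta/4$. The controller reads $Y,Y',Y''$ only at the current abscissa.*

*Proof.* Put $u=y-Y$ and $f=u''+2u'+u$. At each sampling instant, choose $k$ by (5) so that $f=0$. We argue up to the first time at which a claimed bound would fail. Until then the state is in $\mathcal O$.

The requested value of $|y''|$ is at most $13H$, so $0<k\le2/R$. The turn rate is then at most $2Ks/R=\Omega/K$, which every variant allows.

While $k$ is held, (5) gives $|y''|\le4G$, $|(\sec\psi)'|\le0.18$ and $|\varrho'/\varrho|\le0.044$. Differentiating (5) gives $|y'''|\le2G$. Therefore

$$|f'|\le(2G+120H)+2(4G+12H)+14H\le11G.$$

One cycle advances $x$ by at most $K^2s\varepsilon/(0.99R\theta)\le\kappa^{-8}$. Thus $|f|\le11G\kappa^{-8}<\eta/4$ throughout. Finally,

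$$u(x)=\int_0^x\tau e^{-\tau}f(x-\tau)\,d\tau,\qquad u'(x)=\int_0^x(1-\tau)e^{-\tau}f(x-\tau)\,d\tau .$$

Both kernels have $L^1$ norm at most $1$, so the bounds never fail. ∎

**Lemma 3 (Winning programs are safe).** *If the robot has a winning strategy in $\Pi$, then in every $K$-variant it can avoid all contact forever at constant speed.*

*Proof.* **The reference path.** *Decision $t$* is the first sampling instant with $x\ge3t$. At this instant the controller selects an edge for block $t$ and appends its lane to the reference $Y$ of Lemma 2.

If the walk arrives at `win` at $x=3t$, the reference continues as $H+M(x-3t)^3$ on $[3t,3t+3/2]$. This respects (4). At the first sampling instant with $x\ge3t+1$ the robot *departs*, and from then on it drives straight. A *period* lasts from one decision to the next, or to the departure.

In one period the robot travels at most $4R\theta$. The ratio of a guard's speed to the robot's is at most $K^2V/s=M\theta/(16G)$. So a guard travels at most $M\lambda/4$, and moves by at most $M$ in $\|\cdot\|_*$. Likewise, a post of the open track moves by at most $\eta/(8B)$ per period. A contact requires $\|\cdot\|_*$-distance at most $2K\rho/\lambda\le\eta/4$.

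**Reading the guards.** The *yard* of $g_{t,i}$ is the box

$$|x-3t-\tfrac32|\le\tfrac14,\qquad |y-iD|\le D/2.$$

We argue up to the first time a guard reaches the boundary of its yard, and show below that this does not happen before departure.

A guard of bit $i$ *covers* an edge if its vertical distance from that lane is at most $3M$. It *shows* $c$ if it covers an edge labeled $(i,c)$. Three facts follow.

* (a) A guard cannot show both values, either at one decision or at two consecutive ones. Indeed, showing $c$ puts it within $25M$ of height $iD+60Mc$, and $60M>2\cdot25M+M$.
* (b) Suppose a guard does not cover $e$ at some decision. Then its vertical distance from lane $e$ exceeds $M$ for two periods. During them it cannot touch a robot that follows $e$.
* (c) A guard of bit $i$ can touch the robot only in the middle stage of its own block, on a lane labeled $(i,0)$ or $(i,1)$. In that stage all other lanes are at least $D-82M>D/2+1$ away from height $iD$.

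**The strategy.** At decision $t$, call an escape for bit $i$ from the current vertex *available* if $g_{t,i}$ does not cover its first edge and $g_{t+1,i}$ does not cover its second. If an escape is available, the robot follows it to `win`. By (b) and (c), no guard touches it.

Otherwise, for every held bit $i$ and both values $c$, either $g_{t,i}$ shows $c$ or $g_{t+1,i}$ shows $1-c$. By (a), the two guards then show the same value, which the robot takes as $z_i$. This value is initially $0$. Applying (a) to $g_{t+1,i}$ shows that it does not change between consecutive decisions at which $i$ is held. At the end of a `havoc` path the bit is held again, and the robot treats its value as the environment's choice.

The robot now follows its winning strategy in $\Pi$. At a `test` with $z_i=c$ it takes the edge labeled $(i,1-c)$, which $g_{t,i}$ does not cover. So no guard touches it. It never enters `lose`, and it arrives at `win` within $B$ blocks.

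**The guards stay in their yards.** On the open track, each guard stays within $ZM$ of its initial site in $\|\cdot\|_*$, because there are at most $B+1$ periods.

On the closed track, consider a decision at a vertex $u$ that holds $i$ and has no available escape. The single guard of bit $i$ covers an edge of each of the two escapes. By (a) these edges have the same label $(i,c)$, so they are $u\to v_{i,c}$ and $v_{i,1-c}\to$ `win`. Their offsets differ by at least $20M$. By (3), the guard's abscissa within the block satisfies

$$20M\,|1-2S(x-1)|\le6M.$$

Since $S(0.6)=1-S(0.4)>0.68$, the guard has $|x-3/2|\le1/10$. It also has $|y-iD|\le85M$. At most $N+4$ periods pass until the next such decision or the departure.

On both tracks, then, each guard stays within $ZM$ of a point that satisfies these two bounds in its block. Since $ZM/(4H)\le1/16$ and $85M+ZM<D/2$, it stays in the interior of its yard.

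**The posts.** Each nominal post has $\|\cdot\|_*$-distance at least $\eta$ from the part of the reference that is driven. Along the lanes this holds by construction. It holds after `win` because posts in the first two stages have height at most $H-1/2$. Posts behind the starting abscissa are at least $4Hh>\eta$ away.

Tracking error, contact radius and drift each use at most $\eta/4$ of this distance, and rounding uses at most $r<\eta/4$. So no post touches the robot before departure.

**After departure.** At departure the robot has $y\ge H+3/2$ and $y'\ge2M$, while every obstacle has $y\le H+1$. The robot is thus farther from the origin than every obstacle, by more than $K\rho$.

By (5), its radial velocity is at least $M\theta/G$ times its speed, which exceeds every obstacle's speed bound. Distance from the origin is convex along a straight line, so the radial velocity never decreases. No contact occurs later. ∎

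### 5.4 Identification of Obstacle Strategies

Fix any $K$-variant and any controller. By (2), the square of the robot's speed changes by at most $s^2/(2K^2)$ over the first $4BR\theta$ of its path. On this part, the speed lies in $[s/(2K),2Ks]$ and the curvature satisfies

$$|k|\le 2K^2\Omega/s=4K^4/R.$$

As long as the robot stays in $\mathcal O$, this part of the path covers $0\le x\le3B$, and (5) gives $|y''|\le\kappa$.

Each unit of $x$ takes time at least $0.99R\theta/(2Ks)$. So, per unit of the robot's progress in $x$, a guard can change its height at rate

$$\nu=\frac{M}{40K^4}.$$

A post of the open track can do so at rate $\nu\eta/(8MB)\ge2\kappa^{-8}/B$.

**Lemma 4 (Interception).** *Suppose $|y''|\le\kappa$ and $\delta>0$. Let an obstacle rest at $(x_0,y_0)$ and be able to change its height at rate $2\sqrt{\kappa\delta}$. Then it can coincide with the robot at $x=x_0$ whenever $|y(x_0)-y_0|\le\delta$. It uses only the robot's current state, and is away from $(x_0,y_0)$ only while $|x-x_0|<\sqrt{\delta/\kappa}$.*

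*Proof.* Put $\ell=\sqrt{\delta/\kappa}$, and let $[\,\cdot\,]_\delta$ denote clipping to $[-\delta,\delta]$. When the robot has abscissa $x$, the obstacle takes the height

$$y_0+\max\Bigl(0,\,1-\frac{|x-x_0|}{\ell}\Bigr)\,\bigl[\,y(x)+(x_0-x)y'(x)-y_0\,\bigr]_\delta .$$

The expression in brackets has derivative $(x_0-x)y''$. So the height changes at rate at most $\delta/\ell+\kappa\ell=2\sqrt{\kappa\delta}$. At $x=x_0$ it equals $y(x_0)$ if $|y(x_0)-y_0|\le\delta$. ∎

We say that the robot *hits a fence* if it crosses it within vertical distance $r$ of a nominal post.

**Lemma 5 (Confinement).** *For $x\le3B$, and until it hits a fence or arrives at `win`, the robot stays in $\mathcal O$. For each block that it completes without a hit, there is one lane from which it is at most $2\eta$ away at the start, middle and end of the block. The edges of these lanes form a walk that begins at the first line and does not enter `lose`.*

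*Proof.* **From fence to fence.** We show by induction that at each fence the robot is within $2\eta$ of a lane and has $|y'|\le5H$. This holds at $x=0$.

Suppose it holds at one fence. If this fence ends a block, the robot is within $2\eta$ of the height of a vertex. At `lose` it would hit the fence. Every other vertex except `win` has an outgoing edge, so the robot is also within $2\eta$ of a lane of the next block.

Since $\kappa h<1$, the robot stays in the interior of $\mathcal O$ up to the next fence. Its distance from the nearest lane there is at most $2\eta+14Hh\le1/4$. If this distance exceeded $2\eta$, the nearest height in $r\mathbb Z$ would carry a post, and the robot would hit the fence.

For the slope, the first $2M$ fences have $|y'|\le2M\kappa h<1$. Afterwards, among the latest $2M+1$ fences there are two at which the robot is within $2\eta$ of the same lane of the same block. By the mean value theorem, $|y'|\le4H+4\eta/h$ somewhere between them. At the current fence, therefore,

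$$|y'|\le4H+4\eta/h+2M\kappa h\le5H.$$

**One lane per stage.** Translate a completed stage to $[0,1]$. Put $\beta=\kappa^{-2}$ and

$$F_e=\{x\in[0,1]:\ |y-Y_e|\le\beta\ \text{ and }\ |y'-Y_e'|\le\beta\}.$$

Every subinterval of length $(M+1)h$ contains $M+1$ fences of this stage. At two of them the robot is within $2\eta$ of the same lane $e$. Since $|(y-Y_e)''|\le2\kappa$, throughout the subinterval we have

$$|y'-Y_e'|\le 4\eta/h+2\kappa(M+1)h\le\beta,\qquad |y-Y_e|\le2\eta+\beta(M+1)h\le\beta .$$

So the closed sets $F_e$ cover $[0,1]$.

For $e\ne e'$ we have $Y_e-Y_{e'}=\alpha_0+\alpha_1S$ with integers $\alpha_0,\alpha_1$ that are not both zero. A point of $F_e\cap F_{e'}$ forces $\alpha_1\neq0$ and $S'\le2\beta$. But $S'>2\beta$ on $I=[1/\kappa,\,1-1/\kappa]$. The sets $F_e\cap I$ are therefore disjoint. As $I$ is connected, one $F_e$ contains it. Taylor's formula at the ends of $I$ then gives

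$$|y-Y_e|\le\beta+\beta/\kappa+1/\kappa\le1/4$$

on the whole stage.

**One edge per block.** Distinct lanes have distinct integer heights at the two inner stage boundaries. So the three stages select the same edge $e$. At the start, middle and end of the block, all lanes have integer heights, and the robot is within $2\eta$ of one of these heights. It must be the height of $Y_e$. Distinct vertices have distinct heights, so consecutive edges form a walk. ∎

**Lemma 6 (Losing programs are unsafe).** *If the environment has a winning strategy in $\Pi$, then no $K$-variant is safe.*

*Proof.* While $x\le h/2$, all mobile obstacles move to their nominal positions. The rates above suffice to undo a rounding error of $r\lambda/2$.

Hitting a fence now causes a contact. On the closed track, the robot comes within $1.01r\lambda+r\lambda/2<\rho/K$ of a post. On the open track, each post applies Lemma 4 with $\delta=r$. This is possible because $2\sqrt{\kappa r}=2\kappa^{-8}/B$ and $\sqrt{r/\kappa}\le h/2$.

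The guards of bit $i$ rest at the sites of $(i,z_i)$. When the robot arrives at a `havoc` line for bit $i$, the environment picks the new value by its winning strategy. All guards of that bit move to the new sites during the next $N$ blocks. This needs rate at most $60M/(3N)=\nu$.

Every guard that is not in transit applies Lemma 4 with $\delta=2\eta$, which needs rate $2\sqrt2\,\kappa^{-3}\le\nu$. It is back at its site before the block ends.

While the guards of bit $i$ are in transit, the robot is on the `havoc` path or on an escape for another bit. So it uses no edge labeled with $i$. At all other times, Lemmas 4 and 5 show that it cannot complete an edge labeled $(i,z_i)$ without contact.

Without contact, the robot therefore completes no escape and takes the correct branch at every `test`. Its walk is a play of $\Pi$ against the winning strategy of the environment, possibly followed by an unfinished escape. It cannot reach `win`, and entering `lose` hits a fence. Hence a contact occurs within $B$ blocks, while the speed is at least $s/(2K)$. ∎

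## 6 Hardness of Passive Safety

### 6.1 Disc Obstacles

**Modeling.** On the closed track, the number of obstacles does not depend on $T$. The bound $T$ enters only through condition (2) on the brakes.

**Theorem 1 (Disc obstacles).** *Let $L\in\mathrm{EXPTIME}$. From a word $w$ and an integer $K\ge2$ one can compute, in time polynomial in $|w|+K$, a scene that is $K$-robustly safe if $w\in L$ and $K$-robustly unsafe otherwise. The scene has $s=\Omega=1$ and $\rho>0$. Each obstacle is static or has one common speed bound $V<1$. The values $V,\rho,\varepsilon$ are at least inverse polynomial, while $A=b>0$ may be exponentially small.*

*Proof.* Take $\Pi$ and $T$ from Lemma 1. Build the closed track with $2K$ in place of $K$, and choose $A=b$ to give equality in (2). The numbers $M,H,\kappa,1/r$ are polynomially bounded. So there are polynomially many obstacles, and their positions are needed only to inverse polynomial accuracy.

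Replace $A,b,V,\rho,\varepsilon$ by rationals within a factor $2$, keeping $A=b$. Every $K$-variant of the result is a $2K$-variant of the constructed track. Lemmas 3 and 6 complete the proof. ∎

**Remark.** The controller of Lemma 3 never changes its speed. So Theorem 1 also holds for a constant-speed vehicle with bounded turn rate that must avoid contact forever.

### 6.2 Point Obstacles and Given Brakes

**Modeling.** The open track needs neither weak brakes nor obstacles of positive size. A small angle $\theta$ fits the whole track inside the braking distance. Its posts are fast enough to close the gaps between them, but too slow to reach a lane in time.

**Theorem 2 (Point obstacles).** *Fix rationals $s,b,\Omega>0$ and $A\ge0$, and let $L\in\mathrm{PSPACE}$. From a word $w$ and an integer $K\ge2$ one can compute a scene with these four parameters and $\rho=0$ that is $K$-robustly safe if $w\in L$ and $K$-robustly unsafe otherwise. The computation takes time polynomial, and space polylogarithmic, in $|w|+K$. The scene uses two obstacle speed bounds, both below $s$. These bounds and $\varepsilon$ depend on the input and are at least inverse polynomial.*

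*Proof.* By Lemma 1, $T$ and hence $B$ are polynomially bounded. Build the open track with

$$1/\theta=\Bigl\lceil\max\bigl(6B,\ 16K^3\max(A,b)BR/s^2\bigr)\Bigr\rceil .$$

Then (2) holds, and Lemmas 3 and 6 apply.

All parameters are rationals with logarithmically many bits. The edges, fences and posts can be enumerated with a constant number of polynomially bounded counters. Each coordinate requires $\exp$, $\sin$ and $\cos$ to logarithmically many bits. This gives the time and space bounds. ∎

## 7 Consequences for Monitors and Invariants

A *monitor* here is an algorithm that accepts or rejects scenes. It is *sound* if it accepts only safe scenes. It is *$K(n)$-permissive* if it accepts every $K(n)$-robustly safe scene with $n$ obstacles. For example, evaluating (1) is a sound monitor for point obstacles.

**Theorem 3 (Permissive monitors).** *There is a constant $c>0$ with the following properties.*

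1. *Every sound, $n^c$-permissive monitor for all scenes takes time at least $2^{\ell^c}$ on infinitely many scenes, where $\ell$ is the length of the scene in bits.*
2. *Fix $s,A,b,\Omega$ as in Theorem 2, and consider only scenes with these values and $\rho=0$. A sound, $n^c$-permissive monitor that runs in polynomial time implies $\mathrm P=\mathrm{PSPACE}$. A nondeterministic one implies $\mathrm{NP}=\mathrm{PSPACE}$.*

*Proof.* By the time hierarchy theorem, some $L\in\mathrm{EXPTIME}$ cannot be decided in time $O(2^{|w|})$. Apply Theorem 1 with $K=|w|$. For some constant $C$ and all long $w$, the scene has $n\le\ell\le|w|^C$.

Let $c\le1/(2C)$. Then $n^c\le K$, so the monitor accepts the scene exactly when $w\in L$. If it ran in time below $2^{\ell^c}$ on all but finitely many scenes, it would decide $L$ in time $2^{O(\sqrt{|w|})}$. This proves part 1.

For part 2, apply Theorem 2 in the same way to a PSPACE-complete language, and decrease $c$ if necessary. ∎

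The nondeterministic case covers monitors that are handed a certificate, such as a fail-safe trajectory or a barrier function. It applies whenever the certificate has polynomial size and can be checked in polynomial time.

For conditions in the language of (1), no complexity assumption is needed even for point obstacles. A *first-order condition* is a single formula over the entries of a scene. It is built from polynomial inequalities with rational coefficients, Boolean connectives, and arbitrarily nested quantifiers over reals and over obstacles.

**Theorem 4 (First-order invariants).** *There is a constant $c>0$ such that, for all $s,A,b,\Omega$ as in Theorem 2, no first-order condition is both sound and $n^c$-permissive on the scenes with these values and $\rho=0$.*

*Proof.* We use the standard encoding from constraint databases [11]. The set $\{(i,o_i,V_i):i\le n\}\subset\mathbb R^4$ is defined by a disjunction of $n$ conjunctions of equations. Replace each quantifier over obstacles by four real quantifiers restricted to this set. For a fixed condition, the result is a sentence of real arithmetic with polynomial length, bounded degree and a bounded number of variables.

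Such sentences can be decided in uniform NC [2, 17], and hence in polylogarithmic space [3]. By the space hierarchy theorem, some $L\in\mathrm{PSPACE}$ cannot be decided in polylogarithmic space.

Apply Theorem 2 to $L$ with $K=|w|$, and choose $c$ so that $n^c\le K$ for all long $w$. Evaluating a sound, $n^c$-permissive condition on the output would decide $L$. The output bits can be recomputed on demand, so this takes polylogarithmic space, a contradiction. ∎

The same proofs apply with any constant factor in place of $n^c$, since $K=|w|$ eventually exceeds it.

## 8 Conclusion and Future Work

Condition (1) can be refined, but no first-order refinement comes within a constant factor of the largest safe set, or even within a factor $n^c$. Every sound one rejects infinitely many scenes that stay safe with a much faster, less agile robot and much faster obstacles. With discs and arbitrary braking power, the same holds for every polynomial-time monitor.

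Several questions remain. Our scenes use two obstacle speed bounds, and we do not know whether one common bound suffices for hardness. Theorem 2 lets the reaction time shrink with the input, so the case of a fixed reaction time is open. We also prove no matching upper bounds. Finally, our obstacles form dense fences, and a bound on their density might allow monitors that are both efficient and permissive.
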